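\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\uxi}{\underline{\xi}}
\newcommand{\hQ}{\widehat{Q}}
\allowdisplaybreaks

\begin{document}

\title{Conditional Extremal Quantiles up to the Sample Boundary:\\
A Phase Transition in the Tail Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far into a conditional tail nonparametric inference can go
when no rate of convergence to a generalized Pareto law is assumed. Let the
location, scale and local tail index be $s$-smooth in $d$ covariates, let the
tail index be bounded below by $\uxi>-1/2$, and put $\kappa=s/(2s+d)$. For
$\uxi\neq-\kappa$, the minimax uniform error for the conditional
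$(1-p)$-quantile from $N$ observations, in units of the tail scale, is of
exact order
\[
\left(\frac{\log (Np)}{Np}\right)^{\kappa}
+p^{\uxi}\left(\frac{\log N}{N}\right)^{\kappa}.
\]
Hence every level with $Np\rightarrow\infty$ is estimable, just as if there
were no covariates, if and only if $\uxi>-\kappa$. The rate is attained, with
uniformly valid confidence bands, by a new estimator that climbs the tail
through windows of increasing width. No estimator that uses only the responses
in one window reaches as far. Its shortfall is logarithmic for heavy tails and
polynomial for short ones. As a by-product, for $\uxi>-\kappa$ we find the
exact range of estimable levels in a $\beta$-mixing panel of any shape.

\medskip\noindent
\textbf{Keywords:} conditional extremal quantile, confidence band, curse of
dimensionality, minimax rate, panel data
\end{abstract}

\section{Introduction}

Conditional value-at-risk, growth-at-risk and the risk of a very low birth
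weight are all measured by conditional quantiles at a small tail probability
$p$. Without covariates, the limit of model-free inference is well understood.
A sample of size $N$ locates the $(1-p)$-quantile consistently, relative to
the scale of the tail, when $Np\rightarrow\infty$. At the sample boundary
$p\asymp 1/N$, the fixed-$k$ method of M\"uller and Wang (2017) gives valid
intervals of bounded relative length. Neither fact requires a second-order
condition, that is, a bound on the speed at which the tail approaches its
generalized Pareto limit. This article asks how much of this range survives
conditioning on continuous covariates that may change the shape of the tail.

Existing methods suggest that part of it is lost. They treat the responses of
observations near a query point $x_0$ as draws from $F_{Y|X=x_0}$. Nearby
conditional distributions drift apart in the tail, so the neighborhood has to
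shrink just when exceedances become scarce. Daouia, Gardes, Girard and Lekina
(2011) and Daouia, Gardes and Girard (2013) point out that the theory of kernel
quantile estimators is thereby confined to $p>(\log N)^d/N$ under Lipschitz
smoothness. They go further by extrapolation, under a condition on the
second-order error. Sasaki and Wang (2022) avoid such conditions by using a
panel of $n$ series of length $T\asymp n$. They apply the fixed-$k$ method to
one nearest neighbor (NN) from each series, and reach $p\asymp1/n$ with about
$n^2$ observations. They ask how much efficiency this selection costs, and they
leave the use of further neighbors open.

We show that nothing need be lost unless the tail is short, and we identify how
short. We assume that the local tail index at each probability level is
$s$-smooth in $x$, and that it exceeds some $\uxi$ far in the tail. It need not
converge. With $\kappa=s/(2s+d)$, the estimable levels are as follows.
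\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline\hline
Tail index & Necessary and sufficient & Necessary with one window\\ \hline
$\uxi\geq0$ & $p\gg 1/N$ & $p\gg(\log N)^{d/s}/N$\\
$-\kappa<\uxi<0$ & $p\gg 1/N$ & $p\gg N^{-s/(s+|\uxi|d)}$\\
$-1/2<\uxi<-\kappa$ & $p\gg(\log N/N)^{\kappa/|\uxi|}$
 & $p\gg N^{-s/(s+|\uxi|d)}$\\ \hline
\end{tabular}
\end{center}
In the first two rows the dimension affects the rate of convergence, but not the
set of estimable quantiles. In the last row a polynomial part of the tail is
out of reach of every method. In each row the last column is strictly more
restrictive than the middle one. The middle column follows from matching
finite-sample upper and lower bounds.

The idea is to pool observations only after aligning them. Suppose that two
consecutive quantile curves have been estimated, and standardize every response
by these curves at its own covariate value. This removes the drift accumulated
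so far, so the next quantile can be estimated from a wider window. We repeat
the operation, halving the tail probability each time. There are about
$\log_2(1/p)$ stages, so losing a constant factor at each would lose a power
of $p$. We avoid this by extracting only a ratio of spacings from each pooled
sample. Errors of alignment affect this ratio only to second order.

For panel data with $\uxi>-\kappa$, we show that a level is estimable if and
only if $N_*p\rightarrow\infty$, for an explicit effective sample size $N_*$.
With the panel shape and mixing rate of Sasaki and Wang (2022), $N_*$ exceeds
$n^{4/3}$ in order. At their level $p\asymp1/n$, our bands therefore shrink at
a polynomial rate, and a single cross-section already gives bands of bounded
relative width. We also show by example that NN selection can be invalid under
stationarity and mixing alone.

Several ingredients come from earlier work. The ratio of spacings is that of
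Pickands (1975). Pooling across covariate values is standard when the tail
shape is common to all of them, as in Chernozhukov (2005), Einmahl, de Haan and
Zhou (2016) and Martins-Filho, Yao and Torero (2018). Two-stage methods that
first estimate a covariate-dependent threshold and then fit a tail model include
Beirlant, de Wet and Goegebeur (2004) and Gnecco, Terefe and Engelke (2024).
Combining sample splitting with a statistic that is insensitive to first-stage
errors is familiar from semiparametrics (e.g., Chernozhukov et al., 2018). The
exponent $\kappa$ is that of Stone (1982), and our lower bounds use the testing
arguments of Korostelev (1993) and Tsybakov (2009). Methods based on one
neighborhood are studied by Gardes, Girard and Lekina (2010) and, under
dependence, by Daouia, Stupfler and Usseglio-Carleve (2023) and Bladt, Glargaard
and Henningsen (2025). Bugni, Canay and Kim (2026) quantify how well the
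responses of NNs imitate a sample from $F_{Y|X=x_0}$. To our knowledge, the
chained estimator, its rate and the transition at $-s/(2s+d)$ are new.

Section \ref{sec main} describes the method and states the results. Section
\ref{sec conclusion} discusses their limits, and the appendix contains the
proofs.

\medskip\noindent\textbf{Notation}\quad
Write $\mathcal{X}=[0,1]^d$ and $\bar s=\min\{s,1\}$. The H\"older norm
$\|f\|_s$ on $\mathcal X$ is the maximum of the sup norms of the derivatives of
$f$ of order at most $\lceil s\rceil-1$ and of the H\"older constants, with
exponent $s-\lceil s\rceil+1$, of the derivatives of the highest order. Unless
stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, may
change from line to line, and depend only on the parameters $(s,d,L,\uxi)$
introduced below. We write $\mathrm{TV}$ for total variation distance and
$H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$.

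\section{Main result}\label{sec main}

We observe $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\ldots,N$. Index
the conditional quantiles by the logarithmic level $v>0$, and define
\[
q(v|x)=Q_{Y|X=x}(1-e^{-v}),\qquad
\sigma(v|x)=\partial_v q(v|x),\qquad
\xi(v|x)=\partial_v\log\sigma(v|x).
\]
We call $\xi(v|x)$ the local tail index. It equals the derivative of
$(1-F_{Y|X=x})/f_{Y|X=x}$ at $q(v|x)$. Its convergence as
$v\rightarrow\infty$ is thus the von Mises condition, under which the limit is
the usual tail index and $\sigma(\log n|x)$ is the usual normalizing constant
for the maximum of $n$ draws (de Haan and Ferreira, 2006, Section 1.1).

For $p\in(0,1/16]$, let $q_p(x)$ and $\sigma_p(x)$ be the values of $q(v|x)$
and $\sigma(v|x)$ at $v=\log(1/p)$. The loss of an estimator $\tilde q$ of
$q_p$ is
\[
\mathcal L(\tilde q)=\sup_{x\in\mathcal X}
\frac{|\tilde q(x)-q_p(x)|}{\sigma_p(x)}.
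\]
For a heavy tail, $\sigma_p$ is asymptotically proportional to $q_p$, so this
is a relative error. Throughout,
\[
\kappa=\frac{s}{2s+d},\qquad
r(m)=\left(\frac{\log m}{m}\right)^{\kappa}\ \text{ for }m\geq3,\qquad
r(m)=1\ \text{ for }m<3.
\]

\subsection{Overview}\label{sec overview}

The estimator is built in three steps. It depends on $(N,p,s,d)$ and uses no
information about the tail index.

\subsubsection{Step 1: a ladder of levels and windows}

Let $J$ be the integer with $2^Jp\in(1/8,1/4]$. For $j=0,\ldots,J$, set
$p_j=2^{J-j}p$, $v_j=\log(1/p_j)$ and $q_j=q(v_j|\cdot)$, so that $q_J$ is the
target. Define the spacings and their ratios by
\[
\Delta_j=q_j-q_{j-1},\qquad \rho_j=\Delta_{j+1}/\Delta_j .
\]
The target is determined by $q_0$, $q_1$ and $\rho_1,\ldots,\rho_{J-1}$.

Stages $j=0,\ldots,J-1$ use disjoint subsamples of sizes
\[
N_j=\lfloor N/(4w_j^2)\rfloor,\qquad w_j=\min\{j+1,J-j\},
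\]
which sum to less than $N$. Set
\[
m_j=N_jp_j,\qquad r_j=r(m_j),\qquad h_j=1/\lceil r_j^{-1/s}\rceil .
\]
At stage $j$, partition $\mathcal X$ into cubes of side $h_j$, called windows.
Partition each window into $K^d$ equal cubes, called cells. The integer
$K=K(s,d)$ is given by Lemma \ref{lem fit}, and equals one if $s\leq1$. For a
cell $B$ and a variable $W$, define the empirical quantile
\[
\hQ_{k,B}[W]=\inf\Big\{z:\sum_{i:X_i\in B}\big(\mathbf 1[W_i>z]-p_k\big)\leq0\Big\}.
\]
The sum runs over the subsample of the current stage, and we set
$\hQ_{k,B}[W]=0$ if it is empty.

Each stage \emph{fits} a criterion $D_B(\phi)$. This means that, on each window,
we choose a polynomial $\phi$ of degree at most $\lceil s\rceil-1$ for which
the maximum of $|D_B(\phi)|$ over the cells of the window is within $r_j$ of
its infimum. Taking the first such polynomial in a fixed list of those with
rational coefficients gives a measurable choice.

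\subsubsection{Step 2: two central quantile curves}

At stage $0$, for $k=0,1$, obtain $\hat q_k$ by fitting
$D_B(\phi)=\hQ_{k,B}[Y-\phi(X)]$. Set $\hat\Delta_1=\hat q_1-\hat q_0$.

\subsubsection{Step 3: align, pool and climb}

At stage $j=1,\ldots,J-1$, standardize the responses by
\[
Z_i=\frac{Y_i-\hat q_j(X_i)}{\hat\Delta_j(X_i)} .
\]
In each cell compute $\hat z_B=\hQ_{j,B}[Z]$ and
$\hat b_B=\hQ_{j,B}[Z]-\hQ_{j-1,B}[Z]$. Obtain $\hat\rho_j$ by fitting
\begin{equation}\label{criterion}
D_B(\phi)=\hQ_{j+1,B}\big[Z-\hat z_B-\hat b_B\,\phi(X)\big],
\end{equation}
and update
\[
\hat\Delta_{j+1}=\hat\rho_j\hat\Delta_j,\qquad
\hat q_{j+1}=\hat q_j+\hat\Delta_{j+1}.
\]
The output is $(\hat q_J,\hat\Delta_J)$. If some $\hat\Delta_j$ fails to be
positive on $\mathcal X$, we stop and return arbitrary values.

When $s\leq1$, the constant that sets (\ref{criterion}) to zero is the Pickands
ratio
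\[
\frac{\hQ_{j+1,B}[Z]-\hQ_{j,B}[Z]}{\hQ_{j,B}[Z]-\hQ_{j-1,B}[Z]} .
\]
Perfect alignment would make $(\hat z_B,\hat b_B)$ close to $(0,1)$, but it is
important to estimate them. To first order, a mixture of slightly shifted and
rescaled copies of a distribution is one shifted and rescaled copy, and the
ratio removes that shift and scale.

The threshold $-\kappa$ has a simple explanation. Up to logarithms, the error
made at level $v$ is $(Ne^{-v})^{-\kappa}$ in units of $\sigma(v|x)$. It
decreases by a factor $e^{-\kappa}$ for each unit that $v$ lies below the
target. If the tail index is $\xi<0$, the scale increases by a factor
$e^{|\xi|}$ over the same distance. The top of the ladder therefore dominates
when $|\xi|<\kappa$, and the bottom dominates when $|\xi|>\kappa$.

\subsection{Conditions and main theoretical results}

Fix $s>0$, $\uxi\in\mathbb R$ and $L>\max\{1,|\uxi|\}$. Let $\mathcal P$ be the
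set of distributions that satisfy the following conditions.

\begin{description}
\item[Condition 1.1] The observations are i.i.d., and $X$ has a density of at
least $1/L$ on $\mathcal X$.
\item[Condition 1.2] For each $x\in\mathcal X$, $q(\cdot|x)$ is twice
continuously differentiable on $[\log2,\infty)$ with $\sigma(\cdot|x)>0$.
Moreover,
\[
\|q(\log2|\cdot)\|_s\leq L,\qquad
\|\log\sigma(\log2|\cdot)\|_s\leq L,\qquad
\sup_{v\geq\log2}\|\xi(v|\cdot)\|_s\leq L .
\]
\item[Condition 1.3] $\xi(v|x)\geq\uxi$ for all $v\geq L$ and $x\in\mathcal X$.
\end{description}

Condition 1.2 says that the median, the scale at the median and the shape at
each higher level are smooth in $x$. The lower half of the distribution is
unrestricted. Compared with the oscillation conditions of the kernel
literature, it is stronger in one respect: it restricts the shape at every
level, and not only the quantiles that result. It is weaker in another:
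$\xi(v|x)$ may converge arbitrarily slowly, or not at all. Each of the
following belongs to $\mathcal P$ for a large enough $L$.

\begin{description}
\item[Example 1 (Location-scale)] Let $Y=\mu(X)+e^{\ell(X)}U$, with $\mu$ and
$\ell$ of finite H\"older norm and $U$ normal or Student-t and independent of
$X$. Then $\xi(v|x)$ does not depend on $x$. It is continuous in $v$ and has a
nonnegative limit, so any $\uxi<0$ is allowed. This includes the joint normal
and joint Student-t examples of Sasaki and Wang (2022).
\item[Example 2 (Conditional generalized Pareto)] Let the location, log scale
and shape $\xi(x)\geq\uxi$ have finite H\"older norm. Then $\xi(v|x)=\xi(x)$.
The shape may change sign, and a finite endpoint may vary with $x$.
\item[Example 3 (No usable limit)] Let $\xi(v|x)=\xi_1(x)+\xi_2(x)g(v)\geq\uxi$,
with $g$ bounded and continuous and with $\xi_1$, $\xi_2$, the median and the
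log scale of finite H\"older norm. One may take $g(v)=\sin v$, or let $g$ tend
to zero as slowly as one likes.
\end{description}

Define
\[
R=\min\big\{1,\ r(Np)+p^{\uxi}\,r(N)\big\}.
\]

\begin{theorem}\label{thm main}
There are constants $c$ and $C$ such that the following hold for all $N\geq1$
and $p\in(0,1/16]$.

(a) Suppose that $\uxi\neq-\kappa$ and $R\leq c$. Under every distribution in
$\mathcal P$, with probability at least $1-C/(Np)$,
\[
\mathcal L(\hat q_J)\leq CR
\qquad\text{and}\qquad
1/C\leq\hat\Delta_J(x)/\sigma_p(x)\leq C\ \text{ for all }x\in\mathcal X .
\]
If $\uxi=-\kappa$, the statement holds with $R\log^2(1/p)$ in place of $R$.

(b) Suppose that $\uxi>-1/2$. For every estimator $\tilde q$, there is a
distribution in $\mathcal P$ under which
$\PP(\mathcal L(\tilde q)\geq cR)\geq0.9$.

(c) Suppose that $\uxi>-1/2$, and fix $x_0\in\mathcal X$. For every estimator
$\tilde q$, there is a distribution in $\mathcal P$ under which, with
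probability at least $1/4$,
\[
\frac{|\tilde q(x_0)-q_p(x_0)|}{\sigma_p(x_0)}
\geq c\min\big\{1,\ (Np)^{-\kappa}+p^{\uxi}N^{-\kappa}\big\}.
\]
\end{theorem}

By part (a), the band $\hat q_J\pm C^2R\,\hat\Delta_J$ covers the whole curve
$q_p$ with probability at least $1-C/(Np)$, uniformly over $\mathcal P$. Its
relative width is of order $R$. This order is optimal. Indeed, apply part (b)
to the midpoint of any band with uniform coverage $1-\alpha$. Under some
distribution, its maximal relative half-width is at least $cR$ with probability
at least $0.9-\alpha$. Part (c) shows that only logarithms can be saved by
looking at one query point. The distributions in (b) and (c) have exactly
generalized Pareto tails beyond some level, so adding a domain of attraction
condition would not change the result.

Call a sequence of levels $p=p_N$ \emph{estimable} if some estimators satisfy
$\mathcal L(\tilde q)\rightarrow0$ in probability, uniformly over the class of
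distributions considered.

\begin{corollary}\label{cor reach}
If $\uxi>-\kappa$, then $p$ is estimable if and only if $Np\rightarrow\infty$.
If $-1/2<\uxi<-\kappa$, then $p$ is estimable if and only if
$Np^{|\uxi|/\kappa}/\log N\rightarrow\infty$. If $\uxi=-\kappa$, then
$Np/\log N\rightarrow\infty$ is necessary.
\end{corollary}

Above the threshold, the method also reaches the sample boundary itself.

\begin{corollary}\label{cor boundary}
Suppose that $\uxi>-\kappa$.

(a) Fix $\lambda>0$ and $\alpha\in(0,1)$, and let $p=\lambda/N$. There is a
constant $C_{\lambda,\alpha}$ and, for all large $N$, a band with the following
property. Under every distribution in $\mathcal P$, with probability at least
$1-\alpha$, it contains $q_p(x)$ and has width at most
$C_{\lambda,\alpha}\sigma_p(x)$ at every $x\in\mathcal X$.

(b) Fix a distribution in $\mathcal P$ and a point $x$ at which
$\xi(v|x)\rightarrow\xi(x)<0$. With $p=(\log N)/N$,
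\[
\hat q_J(x)-Q_{Y|X=x}(1)=O_P\big(N^{-|\xi(x)|+\epsilon}\big)
\quad\text{for every }\epsilon>0 .
\]
\end{corollary}

Part (a) gives the order of length of a fixed-$k$ interval computed from $N$
draws at the query point, although no observation lies at that point. In part
(b), the exponent is that of the maximum of $N$ such draws. For comparison, if
only the endpoint curve is assumed to be smooth, the optimal exponent for $d=1$
is $s|\xi|/(s+|\xi|)$ (H\"ardle, Park and Tsybakov, 1995). Smoothness of the
shape below the endpoint is thus worth a power of $N$.

The next result shows that alignment is needed. It covers every use of the
responses in a moving window, including every extrapolation from them.

\begin{proposition}\label{prop window}
Let $x_0$ be the center of $\mathcal X$ and let $h_N>0$ be nonrandom. Suppose
that $\tilde q$ is a function of the unordered collection
$\{Y_i:\|X_i-x_0\|\leq h_N\}$, and that
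$(\tilde q-q_p(x_0))/\sigma_p(x_0)\rightarrow0$ in probability uniformly over
$\mathcal P$. Then
\[
Np^{1+|\uxi|d/s}\rightarrow\infty\ \text{ if }\uxi<0,
\qquad
Np/\log^{d/s}(1/p)\rightarrow\infty\ \text{ if }\uxi\geq0 .
\]
\end{proposition}

For example, let $s=d$ and $\uxi=-1/4$. Then one window cannot pass
$p=N^{-4/5}$, whereas the chained estimator is consistent for all $p\gg1/N$.

\subsection{Extension to dependent panel data}

We now observe $(X_{it},Y_{it})$ for $i\leq n$ and $t\leq T$. Either $n$ or $T$
may equal one. Let $\bar\beta(1)\geq\bar\beta(2)\geq\cdots$ be given numbers in
$[0,1]$.

\begin{description}
\item[Condition 2.1] The series are i.i.d.\ across $i$. Each is strictly
stationary, with $\beta$-mixing coefficients $\beta(k)\leq\bar\beta(k)$.
\item[Condition 2.2] The distribution of $(X_{it},Y_{it})$ belongs to
$\mathcal P$.
\end{description}

With $1/0=\infty$, define the effective sample size
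\[
N_*=\max\Big\{n,\ \max_{1\leq k\leq T}\min\{nT/k,\ 1/\bar\beta(k)\}\Big\}.
\]

\begin{theorem}\label{thm panel}
Consider the class defined by Conditions 2.1 and 2.2.

(a) For every $\epsilon\in(0,1)$, there is a nonrandom set of
$N=\lfloor\epsilon N_*\rfloor$ pairs $(i,t)$ on which Theorem \ref{thm main}(a)
holds with its probability bound reduced by $\epsilon$.

(b) If $\uxi>-\kappa$, then $p$ is estimable if and only if
$N_*p\rightarrow\infty$. This condition remains necessary if $Y$ is known to be
independent of $X$.
\end{theorem}

Thus, under every mixing rate, conditioning leaves the estimable levels
unchanged when $\uxi>-\kappa$. Independence gives $N_*=nT$, and unrestricted
serial dependence gives $N_*=n$. If $\bar\beta(k)\asymp k^{-b}$, then
$N_*\asymp\max\{n,(nT)^{b/(b+1)}\}$. Sasaki and Wang (2022) take $T\asymp n$,
$b>2$ and $p\asymp1/n$. In that case, if $\uxi>-\kappa$, part (a) yields bands
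of any fixed confidence level with relative width of order
$r(n^{(b-1)/(b+1)})$. The relative length of a fixed-$k$ interval does not tend
to zero.

The dates in Theorem \ref{thm panel} are chosen without looking at the
covariates. The argument of Sasaki and Wang (2022, arXiv version of July 2020)
instead takes the response at the NN of $x_0$ to have the conditional
distribution belonging to its covariate value. This is correct if $Y_{it}$ is
independent of the covariates at other dates given $X_{it}$. It does not follow
from their stated conditions, which hold in the following example.

\begin{proposition}\label{prop NN}
Fix $k$, $\lambda>0$ and $x_0=1/2$. Consider an interval computed from the $k$
largest of the $n$ NN responses, whose upper endpoint is finite, scale
equivariant and almost everywhere continuous. For every $\epsilon>0$, there is a
stationary, geometrically $\beta$-mixing process with the following properties.
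At each date, $X_{it}$ is uniform on $[0,1]$, and $Y_{it}$ is Student-t with
three degrees of freedom and independent of $X_{it}$. As $n,T\rightarrow\infty$,
the probability that the interval covers $Q_{Y|X=x_0}(1-\lambda/n)$ has limit
superior at most $\epsilon$.
\end{proposition}

\section{Concluding remarks}\label{sec conclusion}

When the shape of the tail is smooth in the covariates and its index exceeds
$-s/(2s+d)$, conditional quantiles can be estimated at every level at which
unconditional ones can. This requires neither a panel nor a second-order
condition. Below the threshold a polynomial range of levels is lost, even when
the tail is exactly generalized Pareto.

Some questions remain. Our bounds differ by a logarithmic factor at
$\uxi=-\kappa$. We have no matching lower bound for $\uxi\leq-1/2$, where
endpoint estimation is nonregular (Smith, 1985). Under mixing, we have
determined the estimable levels but not the optimal rate. Finally, the windows
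depend on $s$, and the constants in the bands have not been calibrated for
practical sample sizes.

\appendix
\section{Appendix}

We write $Y=q(V|X)$, where $V$ is standard exponential and independent of $X$.
This leaves the distribution of the data unchanged.

\subsection{Proof of the upper bound}

Put $\eta=-\uxi$ if $\uxi<0$, and $\eta=\kappa/2$ otherwise. Then $\eta>0$, and
$\xi(v|x)\geq-\eta$ for $v\geq L$.

\begin{lemma}\label{lem reg}
Under Conditions 1.2 and 1.3, the following hold on $\mathcal X$.

(i) If $j\geq1$ and $|v-v_j|\leq2\log2$, then
\[
\sigma(v|\cdot)/\Delta_j\geq c,\qquad
\|\sigma(v|\cdot)/\Delta_j\|_s\leq C,\qquad
|\partial_v\sigma(v|\cdot)|\leq C\Delta_j .
\]

(ii) $\rho_j\geq c$ and $\|\rho_j\|_s\leq C$.

(iii) $\Delta_1\geq c$, and $\|q_k\|_s+\|\sigma(v_k|\cdot)\|_s\leq C$ for
$k=0,1$.

(iv) $\Delta_i\leq C2^{\eta(j-i)}\Delta_j$ for $1\leq i\leq j$.
\end{lemma}

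\paragraph{Proof of Lemma \ref{lem reg}}
All levels involved are at least $\log 2$, because $v_0\in[\log4,\log8)$. We
have
\begin{equation}\label{scale}
\sigma(v|x)/\sigma(v'|x)=\exp\int_{v'}^{v}\xi(u|x)\,du .
\end{equation}
H\"older balls are convex and closed under pointwise limits, so integration
over a bounded range of levels preserves boundedness of $\|\cdot\|_s$. So do
products, exponentials, and reciprocals of functions bounded away from zero.
Hence, for bounded $|v-v'|$, the ratio (\ref{scale}) is bounded away from zero
and has bounded norm. The same follows for
$\Delta_j/\sigma(v_j|\cdot)$ and $\Delta_{j+1}/\sigma(v_j|\cdot)$, which are
integrals of such ratios. Together with $\partial_v\sigma=\xi\sigma$, this
gives (i) and (ii). Taking $v'=\log2$ gives (iii). Finally, the integral in
(\ref{scale}) is at least $-\eta(v-v')-L^2$ for $v\geq v'$, which with (i)
gives (iv). $\blacksquare$

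\medskip
The next lemma says that a pooled quantile responds to misalignment through
its average, up to second-order terms.

\begin{lemma}\label{lem pool}
Let $W=g(V|X)$ on $\{X\in B\}$, where $g(\cdot|x)$ is nondecreasing. Suppose
that, for $x\in B$ and $|v-v_k|\leq\log2$, it is twice differentiable with
$1/C_0\leq g'\leq C_0$ and $|g''|\leq C_0$. Put $\varepsilon(x)=g(v_k|x)$ and
$\bar\varepsilon=\EE[\varepsilon(X)|X\in B]$, and suppose that
\[
|\varepsilon(x)|\leq e,\qquad |g'(v_k|x)-g'(v_k|x')|\leq\nu
\qquad\text{for }x,x'\in B .
\]
There are constants $c,A>0$, depending only on $C_0$, such that the following
holds if $e,\nu,u\leq c$ and $u>0$. In an i.i.d.\ sample of size $N'$,
\[
\big|\hQ_{k,B}[W]-\bar\varepsilon\big|\leq A(u+e^2+e\nu)
\]
with probability at least $1-2\exp\{-cN'\,\PP(X\in B)\,p_ku^2\}$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem pool}}
If $|z|+e\leq(\log 2)/(2C_0)$, the equation $g(v|x)=z$ has a unique root
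$v(z,x)$, and $|v(z,x)-v_k|\leq C_0(|z|+e)$. By Taylor's theorem,
\[
v(z,x)-v_k=\frac{z-\varepsilon(x)}{g'(v_k|x)}+O\big((|z|+e)^2\big).
\]
Also $\PP(W>z|X=x)=\exp\{-v(z,x)\}$. Let $g_B$ be the value of $g'(v_k|\cdot)$
at some point of $B$. Averaging over $x$ gives
\[
\frac{\PP(W>z|X\in B)}{p_k}
=1-\frac{z-\bar\varepsilon}{g_B}+O\big((|z|+e)(|z|+e+\nu)\big).
\]
Let $\zeta=A(u+e^2+e\nu)$ and $z_\pm=\bar\varepsilon\pm\zeta$. At $z_\pm$ the
remainder is at most $C'(e^2+e\nu)+C'\zeta(\zeta+e+\nu)$ in absolute value,
where $C'$ depends only on $C_0$. Choose $A=2C_0(C'+1)$, and then choose $c$ so
small that $C'(\zeta+e+\nu)\leq1/(2C_0)$. Reducing $c$ further if needed, we
obtain
\[
\PP(W>z_+|X\in B)\leq p_k(1-u),\qquad
p_k(1+u)\leq\PP(W>z_-|X\in B)\leq2p_k .
\]
The variables $\mathbf 1[X_i\in B](\mathbf 1[W_i>z_\pm]-p_k)$ are bounded by one
and have second moments at most $3p_k\PP(X\in B)$. Their means are negative at
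$z_+$, positive at $z_-$, and at least $up_k\PP(X\in B)$ in absolute value. By
Bernstein's inequality, both sums have the signs of their means with the stated
probability. On that event $B$ contains an observation and
$z_-\leq\hQ_{k,B}[W]\leq z_+$. $\blacksquare$

\begin{lemma}\label{lem fit}
There is an integer $K=K(s,d)$, equal to one for $s\leq1$, with the following
property. Let $\hat\phi$ be obtained at stage $j$ by fitting
$D_B(\phi)=\hQ_{k,B}[W-z_B-b_B\phi(X)]$, where $b_B\in[1/2,2]$. If
$|D_B(f)|\leq\epsilon$ for all cells $B$, then
\[
\|\hat\phi-f\|_\infty\leq C\{\epsilon+(1+\|f\|_s)r_j\}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem fit}}
Work on one window. By equivalence of norms and scaling, a polynomial $\pi$ of
degree at most $\lceil s\rceil-1$ has Lipschitz constant at most
$C'\sup|\pi|/h_j$ there, where $C'=C'(s,d)$ can be taken to be zero for
$s\leq1$. Let $K=\max\{1,\lceil2C'\sqrt d\rceil\}$. Then
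$|\pi|\geq\frac12\sup|\pi|$ throughout any closed cell that contains a maximizer
of $|\pi|$.

Empirical quantiles are monotone and translation equivariant. Hence
$D_B(\phi)-D_B(f)$ lies between the minimum and the maximum of $b_B(f-\phi)$ on
the closed cell. By continuity, it equals $b_B(f-\phi)(x)$ at some point $x$ of
that cell. The Taylor polynomial $\phi_0$ of $f$ satisfies
$|f-\phi_0|\leq C\|f\|_sh_j^s\leq C\|f\|_sr_j$ on the window. Put
$\epsilon'=\epsilon+(1+\|f\|_s)r_j$. Then $\max_B|D_B(\phi_0)|\leq C\epsilon'$,
and so $\max_B|D_B(\hat\phi)|\leq C\epsilon'$. Therefore each closed cell
contains a point where $|\hat\phi-f|\leq C\epsilon'$, and hence where
$|\hat\phi-\phi_0|\leq C\epsilon'$. Apply the first paragraph to
$\pi=\hat\phi-\phi_0$. $\blacksquare$

\paragraph{Proof of Theorem \ref{thm main}(a)}
Define $e_0=S_0=0$ and, for $j\geq1$,
\[
e_j=\sup_{x\in\mathcal X}
\frac{|\hat q_j(x)-q_j(x)|+|\hat\Delta_j(x)-\Delta_j(x)|}{\Delta_j(x)},
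\qquad
S_j=\sum_{i=0}^{j-1}2^{\eta(j-i)}r_i .
\]
For $j<J$, put $\gamma_j=r_j+e_j(e_j+h_j^{\bar s})$. We bound $S_J$, then the
error made at one stage, and then the accumulation of these errors.

\medskip\noindent\textbf{Step 1.}
Since $R\leq c$, we may assume that $Np$ exceeds any given constant. Then
$N\geq4\cdot2^JNp\geq4J^2$, so $N_j\geq N/(8w_j^2)$. With $k=J-j$ this gives
$m_j\geq Np\,2^k/(8k^2)$. Hence every $m_j$ is at least $3$, and
\begin{equation}\label{sum m}
\sum_{j<J}1/m_j\leq C/(Np),\qquad r_j\leq(8w_j^2)^\kappa\, r(Np_j).
\end{equation}
If $\eta<\kappa$, use $w_j\leq k$ and
$r(Np_j)\leq\{(1+k)2^{-k}\}^\kappa r(Np)$ to get
\[
S_J\leq C\,r(Np)\sum_{k\geq1}k^{3\kappa}2^{-(\kappa-\eta)k}\leq CR .
\]
If $\eta\geq\kappa$, use $w_j\leq j+1$, $r(Np_j)\leq C2^{\kappa j}r(N)$ and
$2^J\leq1/p$ to get
\[
S_J\leq C\,p^{-\eta}r(N)\sum_{j<J}(j+1)^{2\kappa}2^{-(\eta-\kappa)j}.
\]
The last sum is bounded if $\eta>\kappa$, and is at most $J^2$ if
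$\eta=\kappa$. Thus $S_J\leq CR$, or $S_J\leq CR\log^2(1/p)$ in the critical
case. In particular, we may assume that $S_J$ is below any given constant. The
same then holds for all $r_j$ and $h_j$, because
\begin{equation}\label{geom}
h_i^s\leq r_i\leq2^{-\eta(J-i)}S_J,\qquad
2^{\eta(j-i)}S_i\leq S_j\quad(i\leq j).
\end{equation}

\medskip\noindent\textbf{Step 2.}
Stage $j$ has at most $Cm_j$ cells. For each of them, and for $k\leq j+1$,
Condition 1.1 gives
\[
N_j\,\PP(X\in B)\,p_kr_j^2\geq c\,m_jr_j^{2+d/s}=c\log m_j .
\]
We apply Lemma \ref{lem pool} at most three times per cell, with $u$ a large
fixed multiple of $r_j$. The total failure probability at stage $j$ is then at
most $C/m_j$.

At stage $0$, take $W=Y-q_k(X)$ for $k=0,1$. By Lemma \ref{lem reg}, the
hypotheses of Lemma \ref{lem pool} hold with $e=0$ and $\nu=Ch_0^{\bar s}$.
Thus $|D_B(q_k)|\leq Cr_0$ for all cells, and Lemma \ref{lem fit} gives
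\begin{equation}\label{base}
\|\hat q_0-q_0\|_\infty+\|\hat q_1-q_1\|_\infty\leq C\gamma_0 .
\end{equation}

Now let $j\geq1$. Condition on the earlier subsamples, so that $\hat q_j$ and
$\hat\Delta_j$ are fixed functions, and suppose that $e_j$ is below a small
constant. Put
\[
\mu=(q_j-\hat q_j)/\hat\Delta_j,\qquad \theta=\Delta_j/\hat\Delta_j-1 .
\]
Both are $O(e_j)$, and neither needs to be smooth. Apply Lemma \ref{lem pool}
to the following three variables.
\[
\begin{array}{lll}
W=Z+1, & k=j-1, & \varepsilon=\mu-\theta;\\
W=Z, & k=j, & \varepsilon=\mu;\\
W=Z-\rho_j(X),\quad & k=j+1,\quad & \varepsilon=\mu+\rho_j\theta .
\end{array}
\]
In each case $g'(v|x)=(1+\theta(x))\sigma(v|x)/\Delta_j(x)$. By Lemma
\ref{lem reg}, the hypotheses hold with $e=Ce_j$ and
$\nu=C(e_j+h_j^{\bar s})$. Let a bar denote the mean given $X\in B$. We obtain,
for all cells,
\begin{align*}
\hat z_B&=\bar\mu+O(\gamma_j),\\
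\hat b_B&=1+\bar\theta+O(\gamma_j),\\
\hQ_{j+1,B}[Z-\rho_j(X)]&=\bar\mu+\overline{\rho_j\theta}+O(\gamma_j).
\end{align*}
Fix $x_B\in B$. On $B$ we have $\rho_j=\rho_j(x_B)+O(h_j^{\bar s})$. Therefore
both $\overline{\rho_j\theta}$ and, uniformly over $x\in B$,
$(\hat b_B-1)\rho_j(x)$ are equal to $\rho_j(x_B)\bar\theta+O(\gamma_j)$.
Substituting in (\ref{criterion}), the first-order terms cancel:
\[
D_B(\rho_j)=\{\bar\mu+\rho_j(x_B)\bar\theta\}-\bar\mu-\rho_j(x_B)\bar\theta
+O(\gamma_j)=O(\gamma_j).
\]
Since $\hat b_B\in[1/2,2]$, Lemmas \ref{lem reg}(ii) and \ref{lem fit} give
\begin{equation}\label{stage}
\|\hat\rho_j/\rho_j-1\|_\infty\leq C\gamma_j .
\end{equation}

\medskip\noindent\textbf{Step 3.}
Suppose that (\ref{base}) holds, that (\ref{stage}) holds at stages
$1,\ldots,j-1$, and that $\sum_{i<j}\gamma_i$ is below a small constant. For
$l\leq j$ we have
\[
\frac{\hat\Delta_l}{\Delta_l}
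=\frac{\hat\Delta_1}{\Delta_1}\prod_{i=1}^{l-1}\frac{\hat\rho_i}{\rho_i}
=1+O\Big(\sum_{i<l}\gamma_i\Big).
\]
In particular $\hat\Delta_l>0$. Since
$\hat q_j=\hat q_0+\sum_{l=1}^j\hat\Delta_l$, Lemma \ref{lem reg}(iii) and (iv)
give
\begin{equation}\label{recursion}
e_j\leq C\sum_{l=1}^j2^{\eta(j-l)}\sum_{i<l}\gamma_i
\leq C_1\sum_{i<j}2^{\eta(j-i)}\gamma_i ,
\end{equation}
where the last step uses $\eta>0$, and $C_1$ does not depend on $j$.

We show by induction that $e_j\leq2C_1S_j$ unless one of the failure events in
Step 2 occurs. Suppose that this holds for all $i<j$. By (\ref{geom}),
\[
\sum_{i<j}\big(r_i+e_i+h_i^{\bar s}\big)\leq C\big(S_J+S_J^{\bar s/s}\big).
\]
By Step 1, we may take the right side small enough for Step 2 and
(\ref{recursion}) to apply, and smaller than $1/(2C_1)$. Moreover,
(\ref{geom}) gives $2^{\eta(j-i)}e_i\leq2C_1S_j$. Hence
\[
e_j\leq C_1S_j+2C_1^2S_j\sum_{i<j}\big(e_i+h_i^{\bar s}\big)\leq2C_1S_j .
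\]
By (\ref{sum m}), the probability that a first failure occurs at some stage is
at most $C/(Np)$. Otherwise $e_J\leq2C_1S_J\leq1/2$. Since
$c\leq\sigma_p/\Delta_J\leq C$ by Lemma \ref{lem reg}(i), both claims follow.
$\blacksquare$

\subsection{Proofs of the lower bounds}

Write $v_p=\log(1/p)$. We use two families $\{F_\delta\}$ of distributions,
indexed by small $\delta\geq0$. In both, the median of $F_0$ is zero and its
scale at the median is one. The \emph{separation} of $F_\delta$ from $F_0$ is
the distance between their $(1-p)$-quantiles, divided by the larger of their
two scales at that level.

\medskip\noindent\textbf{Family I.}
Fix $\xi_0\in(\uxi,L)$, so that $|\xi_0|<L$. Fix a smooth function $\chi$
supported in $(-1,1)$ with $\chi(0)=1$. Put
\[
q^0(v)=\int_{\log2}^ve^{\xi_0(u-\log2)}du,\qquad
\tau(v)=v+\delta\chi(v-v_p),
\]
and let $F_\delta$ be the distribution of $q^0(\tau(V))$. For small $\delta$,
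$\tau$ is a diffeomorphism that equals the identity outside $[v_p-1,v_p+1]$.
This interval lies above $\log 2$. The local tail index is
$\xi_0\tau'+\tau''/\tau'$. The density of $\tau(V)$ is $e^{-v}(1+O(\delta))$ on
the interval and $e^{-v}$ off it. Hence
\begin{equation}\label{family I}
H^2(F_\delta,F_0)\leq Cp\delta^2,\qquad
\mathrm{TV}(F_\delta,F_0)\leq Cp\delta,\qquad
\text{separation}\geq c\delta .
\end{equation}

\medskip\noindent\textbf{Family II.}
Suppose that $\uxi=-\eta<0$. Let $F_\delta$ have density $f(\cdot-\delta)$, where
\[
f(y)=\tfrac12(1-\eta|y|)^{1/\eta-1}\,\mathbf 1[|y|<1/\eta].
\]
Above the median, the local tail index equals $\uxi$, and
$\sigma_p=(2p)^\eta$. The separation is therefore $\delta(2p)^{\uxi}$. If
$\eta<1/2$, then $\sqrt f$ is absolutely continuous. Its squared derivative is
proportional to $(1-\eta|y|)^{1/\eta-3}$, which is integrable. Hence in that case
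\begin{equation}\label{family II}
H^2(F_\delta,F_0)\leq\delta^2\int\{(\sqrt f)'\}^2\leq C\delta^2 .
\end{equation}

For either family, let $X$ be uniform on $\mathcal X$ and let $Y$ given $X=x$
have distribution $F_{\delta(x)}$. The formulas for the local tail index show
that this model belongs to $\mathcal P$ whenever $\|\delta(\cdot)\|_s$ is below
a small constant that does not depend on $p$.

\paragraph{Proof of Theorem \ref{thm main}(b)}
Put $w=p$ for Family I and $w=1$ for Family II. By (\ref{family I}) and
(\ref{family II}), $H^2(F_\delta,F_0)\leq C_2w\delta^2$. Let
\[
m=\max\{Nw,3\},\qquad h=1/\lceil100\,r(m)^{-1/s}\rceil,\qquad M=h^{-d}.
\]
Split $\mathcal X$ into $M$ cubes of side $h$ with centers $x_l$. Fix a smooth
$\psi$ supported in $(-1/2,1/2)^d$ with $0\leq\psi\leq\psi(0)=1$. For
$\omega\in\{0,1\}^M$, define
\[
\delta_\omega(x)=c_0h^s\sum_{l=1}^M\omega_l\,\psi\big((x-x_l)/h\big).
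\]
Then $\|\delta_\omega\|_s\leq Cc_0$, so these models belong to $\mathcal P$ when
$c_0$ is small.

Draw $\omega$ uniformly and condition on the covariates, of which $n_l$ lie in
cube $l$. The cubes give independent testing problems. The Hellinger affinity
for one observation is at least $e^{-a}$, where $a=C_2wc_0^2h^{2s}\leq1$. Le
Cam's inequality states that $\int\min\{dF,dG\}$ is at least half the squared
affinity (Tsybakov, 2009, Lemma 2.3). The Bayes error for $\omega_l$ is thus at
least $e^{-2an_l}/4$. By independence and Jensen's inequality, any rule recovers
all of $\omega$ with probability at most
\[
\exp\Big\{-\tfrac14\sum_le^{-2an_l}\Big\}
\leq\exp\Big\{-\tfrac M4e^{-2aN/M}\Big\}.
\]
We have $2aN/M\leq2C_2c_0^2\log m$ and $\log M\geq d\log m/(4s+2d)$. For small
$c_0$, the bound is therefore at most $\exp(-\sqrt M/4)<0.1$.

If $\mathcal L(\tilde q)$ is less than half the separation of $F_{c_0h^s}$ from
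$F_0$, then choosing the nearer candidate quantile at each $x_l$ recovers
$\omega$. Hence, for some $\omega$, with probability at least $0.9$ the loss is
at least $c\,r(Np)$ in Family I. The same holds with $c\,p^{\uxi}r(N)$ in Family
II. For $-1/2<\uxi<0$, take the family with the larger bound. For $\uxi\geq0$,
Family I suffices: if $Np<3$ then $r(Np)=1$, and otherwise
$p^{\uxi}r(N)\leq r(Np)$. $\blacksquare$

\paragraph{Proof of Theorem \ref{thm main}(c)}
With $w$ as above, let $h=\max\{Nw,1\}^{-1/(2s+d)}$. Compare $\delta\equiv0$
with $\delta(x)=c_0h^s\psi((x-x_0)/h)$. The squared Hellinger distance between
the two samples is at most $C_2Nwc_0^2h^{2s+d}\leq C_2c_0^2$. For small $c_0$,
their total variation distance is at most $1/2$, so every test errs with
probability at least $1/4$ under one of them. The separations at $x_0$ are at
least $c\min\{1,(Np)^{-\kappa}\}$ in Family I and $cp^{\uxi}N^{-\kappa}$ in
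Family II. Conclude as in part (b). $\blacksquare$

\paragraph{Proof of Proposition \ref{prop window}}
Put $h=\min\{h_N,1/2\}$. Take a smooth bump $\delta(\cdot)$ supported in a ball
of radius $h/3$, with height at most $c_0h^s$. Center it first at $x_0$, and
then at a point at distance $2h/3$ from $x_0$. Both supports lie in the window
and $X$ is uniform. The collection of responses therefore has the same
distribution in the two models, and the separation at $x_0$ must tend to zero.

If $\uxi<0$, Family II with height $c_0h^s$ gives $h^sp^{\uxi}\rightarrow0$. If
$\uxi\geq0$, use instead the quantile functions
$\int_0^{v-\log2}e^{(\xi_0+\delta)u}du$, with height
$\delta=c_0\min\{h^s,1/v_p\}$. Put $v'=v_p-\log2>2$. The two quantiles differ by
at least $\delta(v'-1)e^{\xi_0(v'-1)}$, and both scales are at most
$e^{\xi_0v'+1}$. The separation is at least $c\delta v_p$, so
$h^sv_p\rightarrow0$. In both cases $h\rightarrow0$, and so $h=h_N$ eventually.

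Next, compare $F_0$ and $F_\delta$ from Family I, with $\delta$ constant in $x$.
By (\ref{family I}), the total variation distance between the two collections
is at most $CNh^dp\delta$. If $Nh^dp$ were bounded along a subsequence, a small
fixed $\delta$ would contradict consistency. Hence $Nh^dp\rightarrow\infty$.
Combining this with the bounds on $h$ proves the claim. $\blacksquare$

\subsection{Proofs of the remaining results}

\paragraph{Proof of Corollary \ref{cor reach}}
By Theorem \ref{thm main}, $R\rightarrow0$ is necessary, and it is sufficient
when $\uxi\neq-\kappa$. For $Np\geq3$,
\[
p^\kappa r(Np)\leq r(N)\leq p^\kappa\{1+\log(1/p)\}^\kappa r(Np).
\]
Thus the first term of $R$ dominates, up to a constant, when $\uxi>-\kappa$. The
second dominates when $\uxi\leq-\kappa$, and its convergence to zero then forces
$Np\rightarrow\infty$. $\blacksquare$

\paragraph{Proof of Corollary \ref{cor boundary}}
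For (a), run the estimator at $p'=M/N$, where $M\geq\lambda$ is a constant. At
that level $R\leq Cr(M)$. We can therefore choose $M$ so that Theorem
\ref{thm main}(a) applies with probability at least $1-\alpha$ for all
$N\geq16M$. By (\ref{scale}), the ratios $\sigma_p/\sigma_{p'}$,
$\sigma_{p'}/\sigma_p$ and $|q_p-q_{p'}|/\sigma_{p'}$ are bounded in terms of
$L$ and $M/\lambda$. The band $\hat q_J\pm C'\hat\Delta_J$, with a large enough
constant $C'$, has the stated property.

For (b), (\ref{scale}) gives $\sigma(v|x)=\exp\{(\xi(x)+o(1))v\}$. Hence both
$\sigma_p(x)$ and
\[
Q_{Y|X=x}(1)-q_p(x)=\int_{v_p}^\infty\sigma(v|x)\,dv
\]
equal $N^{-|\xi(x)|+o(1)}$. Apply Theorem \ref{thm main}(a). $\blacksquare$

\paragraph{Proof of Theorem \ref{thm panel}}
For (a), if $N_*=n$, use observations from the first period. Otherwise, let $k$
attain the maximum that defines $N_*$. The dates $1,1+k,1+2k,\ldots$ supply at
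least $nT/k\geq N_*$ observations, and we keep $N$ of them. By induction from
the definition of $\beta(k)$, their joint distribution is within
$N\bar\beta(k)\leq N/N_*\leq\epsilon$ in total variation of that of an i.i.d.\
sample (cf.\ Yu, 1994). This proves (a). Taking $\epsilon=(N_*p)^{-1/2}$ gives
sufficiency in (b).

For necessity, suppose that $N_*p$ is bounded along a subsequence. By
(\ref{family I}), there is a fixed $\delta>0$ for which, in Family I,
$\epsilon:=\mathrm{TV}(F_\delta,F_0)\leq1/(20N_*)$ along it. Write
\[
F_0=(1-\epsilon)G+\epsilon G_0,\qquad F_\delta=(1-\epsilon)G+\epsilon G_1
\]
for probability distributions $G$, $G_0$ and $G_1$. Let $k$ be the smallest
integer in $\{1,\ldots,T\}$ with $\bar\beta(k)<1/N_*$, and let $k=T$ if there is
none. The definition of $N_*$ gives $nT/k\leq N_*$ in either case. Also
$\bar\beta(l)\geq1/N_*$ for all $l<k$.

In each series, let $\{U_t\}_{t\in\mathbb Z}$ be i.i.d.\ Bernoulli variables with
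$\PP(U_t=0)^k=1-\epsilon$. Put $I_t=\max\{U_{t-k+1},\ldots,U_t\}$. Given these,
draw the $Y_t$ independently: from $G$ if $I_t=0$, and from $G_\omega$ if
$I_t=1$. Here $\omega\in\{0,1\}$ indexes the two models. Let the covariates be
i.i.d.\ uniform and independent of everything else. The two processes are
stationary, with marginal response distributions $F_0$ and $F_\delta$.

We have $\beta(l)=0$ for $l\geq k$. For $l<k$, the past and the future are
independent given the fewer than $k$ variables $U_t$ that they share. These all
vanish with probability at least $1-\epsilon$. The joint distribution and the
product of its marginals therefore both dominate $(1-\epsilon)^2$ times one
product probability measure. Thus $\beta(l)\leq2\epsilon\leq\bar\beta(l)$, and
Condition 2.1 holds.

All the $I_t$ in the panel vanish with probability
\[
(1-\epsilon)^{n(T+k-1)/k}\geq1-2\epsilon nT/k\geq0.9 .
\]
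On that event the data have the same distribution in the two models. Their total
variation distance is thus at most $0.1$, while their separation is at least
$c\delta$. Hence $p$ is not estimable. $\blacksquare$

\paragraph{Proof of Proposition \ref{prop NN}}
Let $F$ and $f$ be the Student-t distribution function and density. Fix
$\pi\in(0,1)$, and put $\pi(y)=\pi$ for $y>0$ and $\pi(y)=1$ otherwise. Consider
the Markov chain that stays at $(x,y)$ with probability $1-\pi(y)$, and otherwise
starts a new spell. A new spell draws $X$ uniformly and, independently, draws $Y$
from the density proportional to $\pi(y)f(y)$. The chain is reversible with
respect to the required marginal distribution, and we start it there. Every state
is refreshed with probability at least $\pi$, so the mixing coefficient at lag
$l$ is at most $(1-\pi)^l$.

The covariates of the spells are i.i.d., and independent of their responses and
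durations. The NN is therefore a uniformly chosen spell among those observed. As
$T\rightarrow\infty$, the fraction of spells with a positive response tends to
$\pi/(1+\pi)$ almost surely. Durations depend only on the sign of the response.
Hence, for every $y>0$, the NN response exceeds $y$ with probability
$\vartheta_T\{1-F(y)\}$, where $\vartheta_T\rightarrow\vartheta=2\pi/(1+\pi)$.

Let $a_n=F^{-1}(1-1/n)$. By the Poisson limit theorem, the $k$ largest NN
responses divided by $a_n$ converge in distribution to
$\vartheta^{1/3}(\Gamma_1^{-1/3},\ldots,\Gamma_k^{-1/3})$. Here the $\Gamma_l$
are the arrival times of a unit-rate Poisson process. The target divided by $a_n$
converges to $\lambda^{-1/3}$. Let $\bar S$ denote the upper endpoint of the
interval. By equivariance and the continuous mapping theorem, the limit superior
of the coverage probability is at most
\[
\PP\big\{\bar S(\Gamma_1^{-1/3},\ldots,\Gamma_k^{-1/3})
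\geq(\vartheta\lambda)^{-1/3}\big\}.
\]
This tends to zero as $\pi\rightarrow0$. $\blacksquare$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Beirlant, J., T. de Wet and Y. Goegebeur (2004): ``Nonparametric estimation of
extreme conditional quantiles,'' \emph{Journal of Statistical Computation and
Simulation}, 74.

Bladt, M., L. Glargaard and T. Henningsen (2025): ``Conditional extreme value
estimation for dependent time series,'' arXiv:2503.22366.

Bugni, F. A., I. A. Canay and D. Kim (2026): ``Approximating an ideal experiment
with induced order statistics,'' arXiv:2603.07255.

Chernozhukov, V. (2005): ``Extremal quantile regression,'' \emph{Annals of
Statistics}, 33.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and
J. Robins (2018): ``Double/debiased machine learning for treatment and structural
parameters,'' \emph{Econometrics Journal}, 21.

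Daouia, A., L. Gardes and S. Girard (2013): ``On kernel smoothing for extremal
quantile regression,'' \emph{Bernoulli}, 19.

Daouia, A., L. Gardes, S. Girard and A. Lekina (2011): ``Kernel estimators of
extreme level curves,'' \emph{Test}, 20.

Daouia, A., G. Stupfler and A. Usseglio-Carleve (2023): ``Inference for extremal
regression with dependent heavy-tailed data,'' \emph{Annals of Statistics}, 51.

de Haan, L. and A. Ferreira (2006): \emph{Extreme Value Theory: An Introduction},
Springer.

Einmahl, J. H. J., L. de Haan and C. Zhou (2016): ``Statistics of heteroscedastic
extremes,'' \emph{Journal of the Royal Statistical Society, Series B}, 78.

Gardes, L., S. Girard and A. Lekina (2010): ``Functional nonparametric estimation
of conditional extreme quantiles,'' \emph{Journal of Multivariate Analysis}, 101.

Gnecco, N., E. M. Terefe and S. Engelke (2024): ``Extremal random forests,''
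\emph{Journal of the American Statistical Association}, 119.

H\"ardle, W., B. U. Park and A. B. Tsybakov (1995): ``Estimation of non-sharp
support boundaries,'' \emph{Journal of Multivariate Analysis}, 55.

Korostelev, A. P. (1993): ``An asymptotically minimax regression estimator in the
uniform norm up to exact constant,'' \emph{Theory of Probability and Its
Applications}, 38.

Martins-Filho, C., F. Yao and M. Torero (2018): ``Nonparametric estimation of
conditional value-at-risk and expected shortfall based on extreme value theory,''
\emph{Econometric Theory}, 34.

M\"uller, U. K. and Y. Wang (2017): ``Fixed-$k$ asymptotic inference about tail
properties,'' \emph{Journal of the American Statistical Association}, 112.

Pickands, J. (1975): ``Statistical inference using extreme order statistics,''
\emph{Annals of Statistics}, 3.

Sasaki, Y. and Y. Wang (2022): ``Fixed-$k$ inference for conditional extremal
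quantiles,'' \emph{Journal of Business \& Economic Statistics}, 40;
arXiv:1909.00294.

Smith, R. L. (1985): ``Maximum likelihood estimation in a class of nonregular
cases,'' \emph{Biometrika}, 72.

Stone, C. J. (1982): ``Optimal global rates of convergence for nonparametric
regression,'' \emph{Annals of Statistics}, 10.

Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.

Yu, B. (1994): ``Rates of convergence for empirical processes of stationary
mixing sequences,'' \emph{Annals of Probability}, 22.

\endgroup
\end{document}
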